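# Learning Predictor–Rejector Pairs with Bounded Abstention Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distribution-free minimax excess risk of binary classification when the classifier may abstain on at most a fraction $\delta$ of the inputs, and must respect this limit with probability $1-\zeta$. The learner has $n$ labelled and $m$ unlabelled samples. It competes with pairs formed by a predictor and a rejector, taken from classes of VC dimensions $d_H$ and $d_R$. If the best feasible pair has risk at most $\tau$, the leading terms of the rate are

$$\sqrt{\frac{\tau\,(d_H+\log(1/\zeta))}{n}}+\sqrt{\frac{\min(\tau,\delta)\,d_R\,(1+|\log(\tau/\delta)|)}{n}}+\sqrt{\frac{\delta\log(1/\zeta)}{n+m}}.$$

For $\zeta\le 1/n$, our upper and lower bounds agree up to absolute constants, including the lower-order terms. In particular, neither dimension enters the term that unlabelled data can reduce. The bound of Shekhar, Ghavamzadeh and Javidi (2019) contains the Rademacher complexity of the rejector class at this place. We show that, without realizability, such a term is unavoidable for algorithms that abstain according to a mixture of rejectors from the class. A cascade of two empirical risk minimizers removes it.

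## 1 Introduction

An abstaining classifier can pass an input to a fallback, such as a human expert, instead of labelling it. When the fallback has limited capacity, it is natural to minimize the error subject to a bound $\delta$ on the probability of abstention. The learner then has three tasks: to learn what to predict, to learn where to abstain, and to verify that the bound holds.

Shekhar, Ghavamzadeh and Javidi (2019), henceforth SGJ, study this *bounded-rate* problem for pairs $(h,r)\in\mathcal H\times\mathcal R$, where $h$ predicts and $r$ rejects. Their Algorithm 1 searches over abstention costs and calls a fixed-cost learner with excess risk $A_n$. Under realizability, margin, detectability and density assumptions, their Theorem 4 gives an excess risk of order

$$A_n^{\rho_0/(1+\rho_0)}+\mathfrak R_m(\mathcal R)+\sqrt{\log m/m},\tag{1}$$

where $\rho_0$ is the margin exponent and $\mathfrak R_m$ is the Rademacher complexity. They give no lower bound for this setting. We ask how far (1) can be improved, and what each of the three tasks costs when nothing is assumed about the distribution.

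**Prior Work.** The optimal abstaining rule goes back to Chow (1957). Denis and Hebiri (2020) and SGJ analyze plug-in rules under a rate constraint. Chzhen et al. (2019) prove a lower bound of order $(n+m)^{-1/2}$ in a related set-valued problem. For a fixed cost, Cortes et al. (2016) bound the estimation error of pairs $(h,r)$ by the Rademacher complexities of both classes.

For constrained abstention over a class of VC dimension $d$, the known rates are of order $\sqrt{d/n}$ up to logarithms. See Gangrade et al. (2021) and Kalan et al. (2026), who constrain the error probabilities. The latter also prove a lower bound of this order for randomized learners that return members of the class.

Without abstention, the optimal rate at best risk $\tau$ is $\sqrt{\tau d/n}+d/n$. Hanneke et al. (2024) proved this except for very small $\tau$, and Mathiasen et al. (2026) proved it in general. Applied to the fixed-cost problem, this result gives a labelled term $\sqrt{(\tau+\delta)(d_H+d_R)/n}$, the best we can extract from the literature. Bousquet and Zhivotovskiy (2021) obtain fast rates by abstaining, against competitors that never abstain. Our competitors may use the entire budget.

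**Contributions.** **1)** In Section 3, we reduce the bounded-rate problem to the fixed-cost problem with no loss in the exponent. This improves (1) to $A_n+O(\sqrt{\delta\log m/m})$ and removes the margin, detectability and density assumptions. **2)** In Section 4, we construct a classifier that attains the rate in the abstract (Theorem 1). The factor $\tau+\delta$ becomes $\tau$ for the predictor and, up to a logarithm, $\min(\tau,\delta)$ for the rejector. **3)** We prove that every term, including the logarithm, is necessary already for affine predictors and rejectors (Theorem 2). We also prove that mixtures of rejectors pay an additional $\sqrt{\delta d_R/(n+m)}$ (Theorem 3). **4)** In Section 5, we give a simpler algorithm that uses only fixed-cost empirical risk minimization.

## 2 Problem Setup

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{-1,1\}$. A randomized abstaining classifier $g$ outputs $-1$, $1$ or $\Delta$ (abstain) with probabilities $g_{-1}(x)$, $g_1(x)$ and $g_\Delta(x)$. Its risk, abstention rate and risk at cost $\lambda$ are

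$$R(g)=P(g(X)=-Y),\qquad A(g)=P(g(X)=\Delta),\qquad R_\lambda(g)=R(g)+\lambda A(g).$$

We call $g$ *feasible* if $A(g)\le\delta$. A pair $(h,r)$ abstains where $r\le0$ and predicts $\operatorname{sign}h$ elsewhere, with $\operatorname{sign}0=-1$. We write $\mathcal G=\mathcal H\times\mathcal R$. The symbol $\Delta$ also denotes the classifier that always abstains.

An algorithm receives $n$ labelled and $m$ unlabelled independent samples and returns a randomized classifier $\hat g$. It is **$\varepsilon$-accurate** if both of the following hold.

- **(F)** For every $P$, the output $\hat g$ is feasible with probability at least $1-\zeta$.
- **(E)** For every $P$ and every feasible $g^*\in\mathcal G$ with $R(g^*)\le\tau$, we have $R(\hat g)\le R(g^*)+\varepsilon$ with probability at least $1-\zeta$.

**Assumptions.** Apart from the usual measurability conventions, we assume only the following.

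- **(A.1)** The families $\{\{h>0\}:h\in\mathcal H\}$ and $\{\{r>0\}:r\in\mathcal R\}$ have VC dimensions at most $d_H\ge1$ and $d_R\ge1$.
- **(A.2)** $0<\delta\le1/2$, $\ 0\le\tau\le1/2$ and $0<\zeta\le1/20$.

The letters $C,c$ denote positive absolute constants that may change from line to line. We put

$$\ell=\log\frac1\zeta,\qquad \bar\tau=\tau+\frac{d_R}n,\qquad \Lambda=1+\Big|\log\frac{\bar\tau}{\delta}\Big|,\qquad s_H=\frac{d_H+\ell}{n},\qquad s_R=\frac{d_R\Lambda}{n}.$$

The costs of the three tasks will be

$$\varepsilon_H=\sqrt{\tau s_H}+s_H,\qquad \varepsilon_R=\min\Big\{\delta,\ \sqrt{\min(\tau,\delta)\,s_R}+s_R\Big\},\qquad \varepsilon_U=\sqrt{\frac{\delta\ell}{n+m}}.$$

## 3 Reduction to Cost-based Rejection

Suppose that a classifier $f_\lambda$ is available for each cost $\lambda\in[0,1/2]$. For $\lambda>1/2$, let $f_\lambda$ be $f_{1/2}$ with its abstentions replaced by fair coin flips. We let the cost follow the length of a queue of rejected inputs, served at a rate slightly below $\delta$.

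**Algorithm A:** Take unlabelled samples $X_1,\dots,X_T$ independent of the family $(f_\lambda)$. Put $\beta=\sqrt{\ell/(T\delta)}$ and $a=\beta\delta=\sqrt{\delta\ell/T}$. If $\beta>1/3$, return $f_1$. Otherwise:

1. Set $\delta'=\delta-3a$ and $\lambda_1=0$.
2. For $t=1,\dots,T$, let $Z_t$ be the probability that $f_{\lambda_t}$ abstains at $X_t$, and set $\lambda_{t+1}=\max\{0,\lambda_t+\beta(Z_t-\delta')\}$.
3. Return the uniform mixture of $f_{\lambda_1},\dots,f_{\lambda_T}$.

This is stochastic dual ascent, in the form used by Neely (2010) and Gibbs and Candès (2021). Lagrangian reductions to cost-sensitive learning appear, for example, in Agarwal et al. (2018). We need the following guarantee.

**Proposition 1.** *For any family $(f_\lambda)$, the output $\hat g$ of Algorithm A is feasible with probability at least $1-\zeta$. If in addition*

$$R_\lambda(f_\lambda)\le B+\lambda\delta\quad\text{for all }\lambda\in[0,1/2],\tag{2}$$

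*then $R(\hat g)\le B+6\sqrt{\delta\ell/T}$ with probability at least $1-2\zeta$.*

The proof is in Appendix A.2. It is enough to know (2) on the grid $\{j/(2n):0\le j\le n\}$, since rounding each cost up to the grid increases $B$ by at most $1/n$.

**Remark 1.** Suppose, as in the proof of Theorem 4 of SGJ, that the fixed-cost learner is within $A_n$ of the Bayes risk at every cost in $(0,1/2)$. Let $g^*$ be the bounded-rate Bayes classifier. Then (2) holds on $(0,1/2)$ with $B=R(g^*)+A_n$. At $\lambda=0$ we use $\Delta$, and at $\lambda=1/2$ we use a cost close enough to $1/2$. The excess risk is then at most $A_n+7\sqrt{\delta\ell/m}$. This improves (1) without any margin, detectability or density condition.

## 4 Minimax Optimal Classifier

It remains to construct good fixed-cost classifiers. The usual first-order bounds charge estimation error to the competitor's total loss $R(g^*)+\lambda A(g^*)$. The next procedure charges it to $R(g^*)$ alone.

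For deterministic $g$, define the events $D_g=\{g(X)=\Delta\}$ and $E_g=\{g(X)=-Y\}$. The *cascade* $g\triangleright g'$ follows $g$ where $g$ predicts, and follows $g'$ where $g$ abstains. We write $\hat P$ for the empirical measure of the sample in use.

**Algorithm B:** Take a class $\mathcal F$ of deterministic classifiers containing $\Delta$, a cost $\lambda\in[0,1/2]$ and a parameter $\alpha\in(0,1/4]$.

1. Let $g_1\in\mathcal F$ minimize the empirical risk at the cost $\lambda(1-\alpha)/(1+\alpha)$.
2. Let $g_2\in\mathcal F$ solve the same problem on the samples that $g_1$ rejects.
3. Return $g_1\triangleright g_2$.

**Proposition 2.** *Suppose that $|\hat P(B)-P(B)|\le\alpha P(B)+\xi$ for all events $B$ of the form $D_g\cap E_{g'}$ or $D_g\setminus D_{g'}$ with $g,g'\in\mathcal F$. Then for every $\lambda\in[0,1/2]$ and every $g\in\mathcal F$,*

$$R_\lambda(g_1\triangleright g_2)\le R_\lambda(g)+11\alpha R(g)+8\xi.$$

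*Proof outline.* The first step may underestimate the mass of the region where $g_1$ abstains and $g$ predicts. If $g$ makes few errors, this region offers the second step a gain that pays for the mistake. The argument is in the spirit of the star algorithm of Audibert (2007) and of Bousquet and Zhivotovskiy (2021), with a cascade in place of an average. See Appendix B.2. ∎

We can now state the upper bound.

**Theorem 1.** *Assume (A.1), (A.2) and $\zeta\le1/n$. There is an $\varepsilon$-accurate algorithm with*

$$\varepsilon=C(\varepsilon_H+\varepsilon_R+\varepsilon_U).$$

*Proof outline.* When $\bar\tau>\delta$, we use a leave-one-out learner restricted to the rejectors that abstain on few sample points. When $\bar\tau\le\delta$, we first isolate a region of mass about $\delta$ outside which the error can be made small. Inside this region we cover the rejectors by $e^{O(d_R\Lambda)}$ sets. We train one classifier for each set and combine them with Algorithm B. The predictors are never covered, so $d_H$ is not multiplied by $\Lambda$. See Appendix B.4. ∎

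**Lower Bound.** For $d_H,d_R\ge4$, let $\mathcal X=[-1,1]^{\max(d_H,d_R)-1}$. Let $\mathcal H$ consist of the affine functions of the first $d_H-1$ coordinates, and $\mathcal R$ of the affine functions of the first $d_R-1$ coordinates. We call this the *affine class*. It satisfies (A.1).

**Theorem 2.** *Assume (A.2). Every $\varepsilon$-accurate algorithm for the affine class has*

$$\varepsilon\ge c\min\{1,\ \varepsilon_H+\varepsilon_R+\varepsilon_U\}.$$

*Proof outline.* For $\varepsilon_R$, we hide either a few clean points among many noisy ones, or a few very noisy points among many mildly noisy ones. These two constructions give the two sides of $|\log(\bar\tau/\delta)|$. See Appendix B.5. ∎

**Remark 2.** In each family of distributions used for $\varepsilon_H$ and $\varepsilon_R$, the marginal of $X$ is fixed, and the class contains a Bayes classifier for every cost. Thus neither unlimited unlabelled data nor the realizability condition of SGJ improves these terms. We make no claim about lower bounds under a margin condition.

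Both of the convex algorithms of SGJ return a member of $\mathcal G$. More generally, say that an algorithm *mixes rejectors* if its output always satisfies $\hat g_\Delta(x)=\Pr_{r\sim\pi}(r(x)\le0)$ for some distribution $\pi$ on $\mathcal R$. Its predictions may be arbitrary.

**Theorem 3.** *Assume (A.2). Every $\varepsilon$-accurate algorithm for the affine class that mixes rejectors has, even for $\tau=0$,*

$$\varepsilon\ge\frac1{160}\min\Big\{\delta,\ \sqrt{\frac{\delta(d_R-2)}{n+m}}\Big\}.$$

The proof, in Appendix B.6, uses paired points, as does that of Kalan et al. (2026). For constant $\delta$, the bound has the order of the worst-case value of $\mathfrak R_{n+m}(\mathcal R)$.

**Remark 3.** Take $\tau=0$ and $\delta$ constant. By Theorem 1, accuracy $\varepsilon$ is reached with $O((d_H+d_R\log(1/\varepsilon)+\ell)/\varepsilon)$ labelled samples and $O(\ell/\varepsilon^2)$ unlabelled samples. By Theorem 3, mixing rejectors requires $\Omega(d_R/\varepsilon^2)$ samples in total.

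## 5 An Oracle-Efficient Algorithm

The algorithm of Theorem 1 is not computationally efficient. A simpler one applies Algorithm B directly to $\mathcal G\cup\{\Delta\}$ and passes the resulting cascades to Algorithm A.

**Proposition 3.** *Assume (A.1) and (A.2). Put $d=d_H+d_R$ and*

$$s=\frac{d\log\big(e+1/(\tau+d/n)\big)+\ell}{n}.$$

*With a suitable $\alpha$, this algorithm is $\varepsilon$-accurate for $\varepsilon=C(\sqrt{\tau s}+s+\varepsilon_U)$. It calls a fixed-cost empirical risk minimizer over $\mathcal G$ at most $2(n+1)$ times.*

The proof is in Appendix C. If $d_H\le d_R$ and $\bar\tau\le\delta^2$, then $\Lambda\ge1+\frac12\log(1/\bar\tau)$, and Proposition 3 matches Theorem 2 for every $\zeta\le1/20$. We do not know whether the condition $\zeta\le1/n$ in Theorem 1 can be dropped in general.

## A Deferred Proofs from Section 3

### A.1 A Concentration Result

**Lemma 1.** *Let $Z_t\in[0,1]$ be adapted to a filtration, with conditional means $z_t$, and let $\alpha\in(0,1]$. For either choice of sign, with probability at least $1-\zeta$,*

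$$\pm\sum_{t\le T}(Z_t-z_t)\le\alpha\sum_{t\le T}z_t+\ell/\alpha\quad\text{for all }T.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\alpha Z_t}$ is at most $e^{(\pm\alpha+\alpha^2)z_t}$. Apply Ville's inequality to the resulting supermartingale. ∎

### A.2 Proof of Proposition 1

If $\beta>1/3$, the output never abstains. Under (2), its risk is $R_{1/2}(f_{1/2})\le B+\delta/2\le B+2a$.

Now let $\beta\le1/3$, so that $\delta'\ge0$. Note that $1/\beta\le\ell/\beta=Ta$. Since $Z_t=0$ whenever $\lambda_t>1/2$, we always have $\lambda_t\le1/2+\beta\le1$. Summing the updates gives $\beta\sum_t(Z_t-\delta')\le\lambda_{T+1}\le1$, and hence

$$\sum_tZ_t\le T(\delta-2a).$$

The conditional mean of $Z_t$ is $z_t=A(f_{\lambda_t})$. By Lemma 1, with probability at least $1-\zeta$,

$$(1-\beta)\sum_tz_t\le\sum_tZ_t+Ta\le T(\delta-a)=(1-\beta)T\delta.$$

This proves feasibility.

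Inequality (2) extends to $\lambda>1/2$, because there $R_\lambda(f_\lambda)=R_{1/2}(f_{1/2})$. Therefore

$$T(R(\hat g)-B)\le\sum_t\lambda_t(\delta-z_t)\le3Ta+\sum_t\lambda_t(\delta'-Z_t)+\sum_t\lambda_t(Z_t-z_t).$$

Summing $\lambda_{t+1}^2\le(\lambda_t+\beta(Z_t-\delta'))^2$ over $t$ gives

$$\sum_t\lambda_t(\delta'-Z_t)\le\frac\beta2\sum_t(Z_t-\delta')^2\le\frac\beta2\sum_t(Z_t+\delta')\le Ta.$$

By Lemma 1 applied to $\lambda_tZ_t$, we have $\sum_t\lambda_t(Z_t-z_t)\le\beta\sum_tz_t+Ta$ with probability at least $1-\zeta$. When $\hat g$ is feasible, this is at most $2Ta$. The three bounds add up to $6Ta$. ∎

## B Deferred Proofs from Section 4

A randomized classifier is a deterministic function of $X$ and an independent uniform variable. When we need to treat one as deterministic, we append a fresh uniform variable to $X$ and simulate it for the training samples. This changes neither risks nor VC dimensions. For $V\subseteq\mathcal X$, we write $R_\lambda^V(g)$ for the part of $R_\lambda(g)$ incurred on $\{X\in V\}$.

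### B.1 Facts on VC Classes

We use four known facts about families of VC dimension at most $d$. Below, the $\sigma_i$ are independent uniform signs.

- **(V1)** A fixed Boolean combination of a bounded number of such families has VC dimension $O(d)$. So does the union of two such families.
- **(V2)** (Haussler, 1995.) If all symmetric differences between distinct members of a subfamily have probability more than $x$, its log-cardinality is at most $Cd\log(e+1/x)$.
- **(V3)** (Dudley's entropy integral with (V2).) If the members are subsets of $\{1,\dots,t\}$ of size at most $k$, then $\mathbb E\sup_B\sum_{i\in B}\sigma_i\le C\sqrt{dk\log(e+t/k)}$. In particular, this expectation is always at most $C\sqrt{dt}$.
- **(V4)** (Li et al., 2001.) Let $\alpha,u\in(0,1]$ and $n\alpha^2u\ge C(d\log(e/u)+\ell)$. With probability at least $1-\zeta$, every member satisfies $|\hat P(B)-P(B)|\le\alpha(P(B)+\hat P(B)+u)$.

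Applying (V4) with $\alpha/3$ removes $\hat P(B)$ from its right-hand side. We need a local version.

**Lemma 2.** *Let all members of a family of VC dimension at most $d$ lie in an event $W$ with $P(W)\le M$. Let $\alpha,u\in(0,1]$ and $n\alpha^2u\ge C(d\log(e+M/u)+\ell)$. With probability at least $1-\zeta$, every member satisfies*

$$|\hat P(B)-P(B)|\le\alpha(P(B)+u).$$

*Proof.* Using an auxiliary uniform variable, enlarge $W$ to have probability exactly $M'=\min\{1,\max(M,u)\}$. By Lemma 1, $|\hat P(W)/M'-1|\le\alpha/4$ with probability at least $1-\zeta/2$. Condition on which samples fall in $W$, and apply (V4) to $P(\cdot\mid W)$ with $u/M'$ in place of $u$. With probability at least $1-\zeta/2$, this gives

$$|M'\hat P(B\mid W)-P(B)|\le\tfrac\alpha4(P(B)+u)\quad\text{for all }B.$$

The claim follows from $\hat P(B)=(\hat P(W)/M')\cdot M'\hat P(B\mid W)$. ∎

### B.2 Proof of Proposition 2

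Put $P_-=\hat P/(1+\alpha)$ and $P_+=\hat P/(1-\alpha)$. For the events in the hypothesis, which include $E_g=D_\Delta\cap E_g$, we have

$$(1-2\alpha)P-\xi\le P_-\le P+\xi,\qquad P-\tfrac43\xi\le P_+\le(1+3\alpha)P+\tfrac43\xi.\tag{3}$$

Let $J(f)=P_+(E_f)+\lambda P_-(D_f)$. Then $g_1$ minimizes $J$, and $g_2$ minimizes $J(g_1\triangleright\cdot)$. Fix $g\in\mathcal F$ and put $b=\lambda P(D_{g_1}\setminus D_g)$.

In $J(g_1)\le J(g)$, cancel the contribution of $D_{g_1}\cap D_g$ and apply (3) to the four remaining terms. Since $\lambda\le1/2$, we obtain

$$R_\lambda(g_1)-R_\lambda(g)\le2\alpha b+3\alpha R(g)+4\xi.\tag{4}$$

The empirical gain from appending $f$ to $g_1$ is

$$G(f)=J(g_1)-J(g_1\triangleright f)=\lambda P_-(D_{g_1}\setminus D_f)-P_+(D_{g_1}\cap E_f).$$

We have $G(\Delta)=0$, and (3) gives $G(g)\ge b/2-2R(g)-2\xi$. As $4\alpha\le1$,

$$G(g_2)\ge\max\{0,G(g)\}\ge4\alpha G(g)\ge2\alpha b-8\alpha R(g)-2\xi.$$

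By (3) again, the true gain satisfies $R_\lambda(g_1)-R_\lambda(g_1\triangleright g_2)\ge G(g_2)-2\xi$. Subtracting this from (4) cancels $2\alpha b$ and proves the claim. ∎

### B.3 A Fixed-Cost Learner

We use the following inequality of Mathiasen et al. (2026, Lemma 2.1). Let $F\subseteq\{-1,1\}^t$ be nonempty, and let $\rho(v)$ be the Hamming distance from $v$ to $F$. For $U\subseteq\{-1,1\}^t$, let $e(U)$ be the number of edges of the cube inside $U$. For $v\in U$, let $I_v$ be the set of directions of those edges that meet $v$. Then

$$e(U)\le\sum_{v\in U}\Big(\rho(v)+\mathbb E\max_{f\in F}\sum_{i\in I_v}\sigma_if_i\Big).\tag{5}$$

The next lemma adapts their learner, which uses the suffix averaging of Aden-Ali et al. (2023). The splitting into two binary problems follows Kalai et al. (2012) and Charoenphakdee et al. (2021).

**Lemma 3.** *Let $\mathcal F$ be a class of deterministic abstaining classifiers. Let $V\subseteq\mathcal X$, $\lambda\in[0,1/2]$, $\alpha\in(0,1/4]$, $k\in[1,\infty]$ and $K\ge0$. Suppose that for all $y=\pm1$, all $t$ and all $x_1,\dots,x_t$,*

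$$2\,\mathbb E\sup_g\sum_{i\le t}\sigma_i\mathbf 1\{g(x_i)=y\}\le\alpha t+K,\tag{6}$$

*where $g$ ranges over the members of $\mathcal F$ that abstain on at most $k$ of the $x_i$. Then there is a learner with the following property. For each fixed $g\in\mathcal F$, with probability at least $1-6\zeta$, either $g$ abstains on more than $k$ of the $n$ training inputs, or*

$$R^V_\lambda(\hat g)\le(1+C\alpha)R^V_\lambda(g)+C\,\frac{K+\ell/\alpha}{n}.$$

If the two families of sets $\{g=y\}$ have VC dimension at most $d$, then (V3) gives (6) with $k=\infty$ and $K=Cd/\alpha$.

*Proof.* **Reduction to binary problems.** For $S\subseteq\mathcal X$, define

$$L_y(S)=(1-\lambda)P(X\in V\cap S,\,Y=-y)+\lambda P(X\in V\setminus S,\,Y=y).$$

Then $R^V_\lambda(g)=L_1(\{g=1\})+L_{-1}(\{g=-1\})$. Conversely, given sets $S_1$ and $S_{-1}$, predict $y$ on $S_y\setminus S_{-y}$ and abstain elsewhere. This classifier has $R_\lambda^V\le L_1(S_1)+L_{-1}(S_{-1})$, because the right side charges $1-\lambda\ge\lambda$ on $S_1\cap S_{-1}$. So we may treat each $y$ separately.

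Keep a sample with $X\in V$ with probability $\lambda$ if $Y=y$, and with probability $1-\lambda$ if $Y=-y$. Replace every other sample by a dummy point labelled $-y$. Under this distribution, the binary rule that says $y$ exactly on $S$ has error probability $L_y(S)$. Saying $y$ at the dummy point can only increase the error. Let $L=L_y(\{g=y\})$.

**A leave-one-out rule.** Given $t$ points, consider the members of $\mathcal F$ that abstain on at most $k$ of the non-dummy points. Let $F$ be the set of sign vectors of their binary rules. If $F$ is empty, predict arbitrarily. Otherwise (5), (6) and $\sum_{v\in U}|I_v|=2e(U)$ give

$$e(U)\le\sum_{v\in U}\frac{\rho(v)+K}{1-2\alpha}\quad\text{for every }U.$$

By Hall's theorem, the edges of the cube can be oriented so that each $v$ has out-degree at most $1+(\rho(v)+K)/(1-2\alpha)$.

When one label is hidden, its two completions form an edge, and we predict according to the head of that edge. The number of leave-one-out mistakes on the labelling $v$ is then the out-degree of $v$. Ordering the $t$ points at random preserves this bound and makes the rule symmetric in its training samples.

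**Averaging.** Let $q_t$ be this randomized rule trained on the first $t-1$ samples, and let $Z_t$ be its probability of error on sample $t$. The learner returns the uniform mixture of the $q_t$ over $n/2<t\le n$. All sums below are over this range.

Given the past, $Z_t$ has mean $\operatorname{err}(q_t)$. Given instead the unordered collection of the first $t$ samples and all later samples, $Z_t$ has mean $z_t$, the average leave-one-out error on the first $t$ samples. By symmetry of the rule, $(Z_t)$ is also adapted to this reversed filtration. Applying Lemma 1 in each direction gives, with probability at least $1-2\zeta$,

$$(1-\alpha)\sum_t\operatorname{err}(q_t)\le\sum_tZ_t+\ell/\alpha\le(1+\alpha)\sum_tz_t+2\ell/\alpha.$$

By Lemma 1 again, with probability at least $1-\zeta$, the binary rule of $g$ makes at most $(1+\alpha)tL+\ell/\alpha$ mistakes on the first $t$ samples, for all $t$. If $g$ abstains on at most $k$ training inputs, its sign vector belongs to $F$ for every $t$. Hence

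$$z_t\le\frac{1+\alpha}{1-2\alpha}L+\frac{1+2(K+\ell/\alpha)}{t}.$$

Substitute this above, use $t>n/2$, and add the results for $y=\pm1$. ∎

### B.4 Proof of Theorem 1

We may assume that $\varepsilon_H+\varepsilon_R$ is below a small absolute constant, since otherwise any classifier that never abstains will do. It suffices to prove (E) with failure probability $Cn\zeta$. Indeed, as $\zeta\le1/n$, replacing $\zeta$ by $\zeta/(Cn)$ multiplies $\ell$ by at most a constant. Fix a feasible $g^*=(h^*,r^*)$ with $R(g^*)\le\tau$, and put $d=d_H+d_R$.

**Case 1: $\delta n\le d_R\Lambda+\ell$.** Here $\delta\le\varepsilon_R+\varepsilon_H$. Apply Lemma 3 to the class $\{\operatorname{sign}h:h\in\mathcal H\}$ with $V=\mathcal X$, $\lambda=1/2$ and $\alpha=\frac14\sqrt{s_H/(\tau+\delta+s_H)}$. Replace all abstentions by fair coin flips, so that the output is feasible. Since $R(\operatorname{sign}h^*)\le R(g^*)+\delta$, its excess risk is at most

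$$\delta+C\sqrt{(\tau+\delta+s_H)s_H}\le C(\varepsilon_H+\varepsilon_R).$$

In the other two cases, $\delta n>d_R\Lambda+\ell$. Then $s_R<\delta$, and so

$$\sqrt{\min(\tau,\delta)\,s_R}+s_R\le2\varepsilon_R.\tag{7}$$

Split the labelled sample into five parts of size $\lfloor n/5\rfloor$, which affects only constants. From the first four parts we construct, for each cost $\lambda$ in the grid, a classifier $f_\lambda$ such that

$$R_\lambda(f_\lambda)\le R_\lambda(g^*)+C(\varepsilon_H+\varepsilon_R)\tag{8}$$

with probability at least $1-C\zeta$. We then run Algorithm A on the inputs of the fifth part together with the unlabelled samples. A union bound over the grid and Proposition 1 give the theorem. It remains to prove (8).

**Case 2: $\bar\tau>\delta$.** Put

$$\nu=\bar\tau+s_H,\qquad \omega=\sqrt{\nu s_H+\delta s_R},\qquad \alpha=\frac{\omega}{8\nu},\qquad k=3\delta n.$$

Since $s_R<\delta<\nu$, we have $\alpha\le1/4$. Also $\nu\le\tau+s_R+s_H$ and $\delta\le\min(\tau,\delta)+s_R$, so (7) gives $\omega\le C(\varepsilon_H+\varepsilon_R)$. By Lemma 1, with probability at least $1-\zeta$, the classifier $g^*$ abstains on at most $2\delta n+\ell\le k$ training inputs.

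We verify (6) for $\mathcal G$. Write

$$\mathbf 1\{g=y\}=\mathbf 1\{\operatorname{sign}h=y\}-\mathbf 1\{\operatorname{sign}h=y,\ r\le0\}.$$

By (V1) and (V3), the left side of (6) is at most

$$C\sqrt{d_Ht}+C\sqrt{dk\log(e+t/k)}.\tag{9}$$

Let $z=t/(\nu n)$ and $\Lambda'=\log(e\nu/\delta)$. Then $d_Ht\le n^2\omega^2z$ and $\log(e+t/k)\le\Lambda'(1+z)$. Moreover, $\delta\Lambda'\le\nu$ and $\Lambda'\le\Lambda+s_H/\bar\tau$. Using $d_R/n\le\bar\tau$, we get

$$\frac{\delta d\Lambda'}n\le\nu s_H+\delta s_R+\delta s_H\le2\omega^2.$$

Thus (9) is at most $Cn\omega\sqrt{1+z}$, which is at most $n\omega z/8+Cn\omega$ after enlarging $C$. As $n\omega z/8=\alpha t$, condition (6) holds with $K=Cn\omega$.

Finally, $R_\lambda(g^*)\le2\nu$ and $\ell/(\alpha n)\le8\omega$. So Lemma 3 with $V=\mathcal X$ gives (8).

**Case 3: $\bar\tau\le\delta$.** Put

$$s=s_H+s_R,\qquad \nu=\tau+s,\qquad \omega=\sqrt{\nu s},\qquad \alpha=\frac{\omega}{4\nu}.$$

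Then $s\le\omega\le\nu$, $\ \alpha\le1/4$ and $s/\alpha=4\omega$. By (7), $\omega\le C(\varepsilon_H+\varepsilon_R)$. Each of the four steps below uses its own part of the sample, and is analyzed conditionally on the success of the earlier steps.

*Step 1: Isolate a region.* Apply Lemma 3 to $\mathcal G$ with $k=\infty$, $V=\mathcal X$ and the cost $\lambda_0=\nu/(2(\nu+\delta))$. Since $R_{\lambda_0}(g^*)\le2\nu$, the output $g_0$ satisfies $R_{\lambda_0}(g_0)\le C\nu$. Let $W=D_{g_0}$. For an absolute constant $C_0\ge1$,

$$R(g_0)\le C\nu,\qquad P(W)\le M:=C_0(\nu+\delta).$$

Because $\nu\ge\bar\tau$, we have $\log(eM/\nu)\le C\Lambda$. Learning separately on a small isolated region is an idea of Hanneke et al. (2024).

*Step 2: Cover the rejectors inside $W$.* Let $u=\max\{\nu^2/M,\ C_1\omega\}$, where $C_1$ is a large absolute constant. Then $u\le C\nu$ and $\log(e+M/u)\le C\Lambda$. By the reduction at the start of the proof, $u\le1$.

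Let $\mathcal V$ be a maximal subfamily of $\{W\cap D_g:g\in\mathcal G\}$ whose pairwise symmetric differences have empirical mass more than $u/4$. Apply Lemma 2, with parameters $(1/2,u/2)$, to $W$ and to all symmetric differences of sets $W\cap D_g$. These form a family of VC dimension $O(d_R)$, and the condition of the lemma holds because $nu\ge C_1ns$.

It follows that $\hat P(W)\le2M+u$. So (V2), applied to $\hat P(\cdot\mid W)$, gives

$$\log|\mathcal V|\le Cd_R\Lambda.$$

It also follows that a symmetric difference of empirical mass at most $u/4$ has true mass at most $u$. By maximality, some $V^*\in\mathcal V$ therefore satisfies

$$P(V^*\setminus D_{g^*})+P\big((W\cap D_{g^*})\setminus V^*\big)\le u.\tag{10}$$

*Step 3: Train one classifier per set.* For each $V\in\mathcal V$ we define a classifier $f_V$, separately on $V^c$ and on $V$. We analyze it only for $V=V^*$, so no union bound over $\mathcal V$ is needed.

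On $V^c$, apply Lemma 3 with $k=\infty$ and cost $\lambda$ to the class $\mathcal G\cup\{g_0\triangleright g:g\in\mathcal G\}$. By (V1), we may take $K=Cd/\alpha$. By (10),

$$R^{V^c}_\lambda(g_0\triangleright g^*)\le R(g_0)+R(g^*)+u\le C\nu.$$

Comparing with the better of $g^*$ and $g_0\triangleright g^*$ on $V^c$, we obtain

$$R^{V^c}_\lambda(f_V)\le\min\{R^{V^c}_\lambda(g^*),\,C\nu\}+C\omega.\tag{11}$$

On $V$, we use the identity

$$R^V_\lambda(g)=\lambda P(V)-\lambda P(V\setminus D_g)+P(V\cap E_g).$$

If $u=C_1\omega$, let $f_V$ abstain on $V$. By (10), this loses at most $u$ against $g^*$.

Otherwise $u=\nu^2/M>C_1\omega$. On $V$, let $f_V$ minimize the empirical version of $R_\lambda^V$ over those $g\in\mathcal G\cup\{\Delta\}$ with $\hat P(V\setminus D_g)\le2u$. Apply Lemma 2 to the events $V\setminus D_g$ and $V\cap E_g$, with parameters $\alpha'=C_1\omega/(2u)\le1/2$ and $u$. Its condition holds for large $C_1$, since

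$$n\alpha'^2u=\frac{C_1^2\nu ns}{4u},\qquad u\log(e+M/u)\le C\nu,\qquad d+\ell\le ns.$$

By (10), $g^*$ is then among the candidates. Every candidate has $P(V\cap E_g)\le P(V\setminus D_g)\le5u$, and both probabilities are estimated within $6\alpha'u=3C_1\omega$.

In either case, $R^V_\lambda(f_V)\le R^V_\lambda(g^*)+C\omega$, and the errors of $f_V$ on $V$ have mass at most $5u$. Together with (11), this gives

$$R_\lambda(f_{V^*})\le R_\lambda(g^*)+C\omega,\qquad R(f_{V^*})\le C\nu.\tag{12}$$

*Step 4: Combine.* Let $f_\lambda$ be the output of Algorithm B on $\mathcal F=\{f_V:V\in\mathcal V\}\cup\{\Delta\}$. By Lemma 1 and a union bound over at most $2|\mathcal F|^2$ events, the hypothesis of Proposition 2 holds with probability at least $1-\zeta$ for

$$\xi=C\,\frac{d_R\Lambda+\ell}{\alpha n}\le C\omega.$$

Proposition 2 with $g=f_{V^*}$, together with (12), gives $R_\lambda(f_\lambda)\le R_\lambda(g^*)+C\omega+C\alpha\nu$. Since $\alpha\nu=\omega/4$, this proves (8). ∎

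### B.5 Proof of Theorem 2

We begin with a Fano-type lemma. Let $p\ge1$ and $k\ge2$ be integers. A *guess* is an array $q\in[0,1]^{p\times k}$ whose entries sum to at most $p$. Its *overlap* with $\theta\in\{1,\dots,k\}^p$ is $Q_\theta=\frac1p\sum_jq_{j,\theta_j}$.

**Lemma 4.** *Let $P_0$ and all $P_\theta$ have the same marginal on $\mathcal X$, and let $\mathrm{KL}(P_\theta\|P_0)\le\kappa$. Suppose that an algorithm outputs a guess with $Q_\theta>3/4$ with probability at least $0.9$ under every $P_\theta$. Then $n\kappa\ge p\log k/75$.*

*Proof.* Draw $\theta$ uniformly. Let $\pi$ be the probability that $Q_\theta>3/4$ when the data come from $P_0$, independently of $\theta$. Given $q$, the variables $q_{j,\theta_j}$ are independent, and $Q_\theta$ has mean at most $1/k$. Markov's inequality gives $\pi\le2/3$. Hoeffding's inequality gives $\pi\le\exp(-p\,\mathrm{kl}(3/4\|1/k))\le k^{-p/6}$, where $\mathrm{kl}$ is the binary relative entropy.

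The unlabelled samples contribute nothing to the divergence. By data processing,

$$n\kappa\ge\mathrm{kl}(0.9\|\pi)\ge0.9\log(1/\pi)-0.33\ge0.08\log(1/\pi)\ge p\log k/75.\qquad∎$$

In each of Parts 1 to 3, we associate a guess with every feasible classifier $g$, so that under $P_\theta$,

$$R(g)-R(g^*)\ge\Gamma(1-Q_\theta)\tag{13}$$

for some $\Gamma>0$. Infeasible classifiers are given the guess $q=0$. If $\varepsilon<\Gamma/4$, an $\varepsilon$-accurate algorithm has $Q_\theta>3/4$ with probability at least $1-2\zeta\ge0.9$. So whenever this is impossible, we conclude that $\varepsilon\ge\Gamma/4$.

Let $e_1,e_2,\dots$ be the standard basis. In all constructions, the label at the origin is a fair coin. All unassigned mass is placed at $e_1$, where the label is $1$.

**Part 1: The predictor.** Let $p=d_H-2$ and $k=2$, and index by $\theta\in\{-1,1\}^p$. For a small absolute constant $c_1\le1/2$, put

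$$\kappa=c_1\min(1,s_H),\qquad w=\max(\tau,\kappa),\qquad \gamma=\sqrt{\kappa/w}.$$

Give mass $\delta$ to the origin and mass $w/p$ to each point $x_j=\frac12e_1+e_{j+1}$, $j\le p$. Let $\mathbb E[Y\mid x_j]=\gamma\theta_j$. The pair

$$h^*(x)=\Big\langle x,\ e_1+\sum_j\theta_je_{j+1}\Big\rangle,\qquad r^*(x)=\langle x,e_1\rangle$$

is feasible. Its risk $w(1-\gamma)/2$ is at most $\tau$, because either $w=\tau$ or $\gamma=1$.

For any $g$, put $v=g_1-g_{-1}$. Then $R(g)=\frac12(1-A(g))-\frac12\mathbb E[v(X)Y]$. For feasible $g$, this is at least $\frac w2-\frac{w\gamma}{2p}\sum_j\theta_jv(x_j)$. So (13) holds with $q_{j,\pm1}=(1\pm v(x_j))/2$ and $\Gamma=w\gamma$.

Suppose that $\varepsilon<\Gamma/4$. Let $P_0$ be the distribution with $\gamma=0$, so that $\mathrm{KL}(P_\theta\|P_0)\le w\gamma^2=\kappa$. Lemma 4 gives $n\kappa\ge cd_H$.

In addition, the events $Q_\theta>3/4$ and $Q_{-\theta}>3/4$ are disjoint. The Hellinger affinity of $P_\theta$ and $P_{-\theta}$ is $1-w+w\sqrt{1-\gamma^2}\ge1-\kappa\ge e^{-2\kappa}$. Le Cam's inequality gives $4\zeta\ge\frac12e^{-4n\kappa}$, and so $n\kappa\ge\ell/14$.

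For small $c_1$, these two bounds contradict $n\kappa\le c_1(d_H+\ell)$. Hence $\varepsilon\ge\sqrt{\kappa w}/4\ge c\min(1,\varepsilon_H)$.

**Common setup for Parts 2 and 3.** Let $p=\lfloor d_R/2\rfloor-1\ge d_R/5$ and $\kappa=c_2\min(\delta,s_R)$, where $c_2=1/3000$. For each $j\le p$, choose $k$ distinct unit vectors $x_{j,1},\dots,x_{j,k}$ in the span of $e_{2j}$ and $e_{2j+1}$. Call the points $x_{j,\theta_j}$ *special*. For $b<1$ close enough to $1$, the affine function

$$\phi_\theta(x)=\sum_j\langle x,x_{j,\theta_j}\rangle-b$$

is positive at the special points. It is negative at the other $x_{j,i}$, at the origin and at $e_1$. We take $h^*\equiv1$. In both parts, $k$ will satisfy

$$\min(\delta,s_R)\le6\,\frac{d_R}n\log k.\tag{14}$$

This implies $n\kappa<p\log k/75$, so that Lemma 4 forces $\varepsilon\ge\Gamma/4$. Inequality (14) is automatic if $d_R/n\ge\delta$. Otherwise it suffices to check that $\Lambda\le6\log k$.

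**Part 2: The rejector when $\tau\le\delta$.** Put

$$w=\max(\tau,\kappa)\le\delta,\qquad \gamma=\sqrt{\kappa/w},\qquad k=1+\lfloor\delta/w\rfloor.$$

We check (14), assuming $d_R/n<\delta$. If $\bar\tau>\delta$, then $\bar\tau\le2\delta$ and $\Lambda\le2$. If $\bar\tau\le\delta$, then $w\le\bar\tau\Lambda$, and

$$3\log k\ge\log(e\delta/w)\ge\Lambda-\log\Lambda\ge\Lambda/2.$$

Give mass $w/p$ to each $x_{j,i}$ and mass $\delta-(k-1)w$ to the origin. Let $\mathbb E[Y\mid x_{j,i}]=\gamma\mathbf 1\{i=\theta_j\}$. The rejector $r^*(x)=\phi_\theta(x)+\langle x,e_1\rangle$ accepts exactly $e_1$ and the special points. Thus $A(g^*)=\delta$ and $R(g^*)=w(1-\gamma)/2\le\tau$.

A feasible $g$ accepts a mass $S\ge w$ outside $e_1$. Scale its acceptance probabilities there by $w/S$, which can only decrease its risk. Let $q_{j,i}$ be the scaled acceptance probability at $x_{j,i}$. Then $q$ is a guess, and $R(g)\ge\frac w2-\frac{w\gamma}2Q_\theta$. So (13) holds with $\Gamma=w\gamma/2$.

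With $P_0$ given by $\gamma=0$, we have $\mathrm{KL}(P_\theta\|P_0)\le w\gamma^2=\kappa$. Hence $\varepsilon\ge\sqrt{\kappa w}/8\ge c\,\varepsilon_R$.

**Part 3: The rejector when $\tau>\delta$.** Put $\gamma=\sqrt{\kappa/\delta}$ and $k=1+\lfloor\tau/\delta\rfloor$. If $d_R/n<\delta$, then $\bar\tau\le2k\delta$, so $\Lambda\le\log(2ek)\le6\log k$. This proves (14).

Give mass $\delta/p$ to each $x_{j,i}$. The total is $k\delta\le\tau+\delta\le1$. Let

$$P(Y=-1\mid x_{j,i})=\tfrac14\big(1+\gamma\mathbf 1\{i=\theta_j\}\big).$$

The rejector $r^*=-\phi_\theta$ abstains exactly on the special points. Thus $A(g^*)=\delta$ and $R(g^*)=(k-1)\delta/4\le\tau$.

For feasible $g$, the array $q_{j,i}=g_\Delta(x_{j,i})$ is a guess, and

$$R(g)\ge\frac{\delta}{4p}\sum_{j,i}(1-q_{j,i})\big(1+\gamma\mathbf 1\{i=\theta_j\}\big)\ge R(g^*)+\frac{\delta\gamma}4(1-Q_\theta).$$

With $P_0$ given by $\gamma=0$, we have $\mathrm{KL}(P_\theta\|P_0)\le\delta\gamma^2/3\le\kappa$. Hence $\varepsilon\ge\sqrt{\kappa\delta}/16\ge c\,\varepsilon_R$.

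**Part 4: The constraint.** Let $t=\min(\delta,\varepsilon_U/2)$. Let $P$ and $P'$ give the origin mass $\delta$ and $\delta+t$, respectively. Under $P$, a feasible pair has risk zero. Let $\Omega$ be the event $\hat g_\Delta(0)>\delta/(\delta+t)$. By (F), it has probability at most $\zeta$ under $P'$.

Outside $\Omega$, the risk under $P$ is at least $\frac\delta2\cdot\frac t{\delta+t}\ge t/4$. So if $\varepsilon<t/4$, then $\Omega$ has probability at least $1-\zeta$ under $P$. The divergence of the sample law under $P'$ from that under $P$ is at most

$$(n+m)\frac{t^2}{\delta(1-\delta)}\le\frac\ell2.$$

The Bretagnolle–Huber inequality then gives $2\zeta\ge\frac12\sqrt\zeta$, which contradicts $\zeta\le1/20$. Therefore $\varepsilon\ge t/4$. This equals $\varepsilon_U/8$ unless $\delta<\varepsilon_U/2$. In that case $\varepsilon_U\le\ell/(n+m)\le\varepsilon_H$, and Part 1 applies.

Taking the largest of these bounds proves the theorem. ∎

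### B.6 Proof of Theorem 3

Let $p=d_R-2$, $\ N=n+m$ and $\gamma=\min\{1,\sqrt{p/(N\delta)}\}$. For $\theta\in\{-1,1\}^p$, give

- mass $\delta/2$ to the origin,
- mass $\delta/(2p)$ to each point $\theta_je_{j+1}$,
- mass $(1+\gamma)\delta/(2p)$ to each point $-\theta_je_{j+1}$,

and the remaining mass to $e_1$. The label is a fair coin at the origin and is $1$ elsewhere. The pair $h^*\equiv1$, $\ r^*(x)=\langle x,\ e_1-\sum_j\theta_je_{j+1}\rangle$ has abstention rate $\delta$ and risk zero.

Every affine $r$ satisfies $r(x)+r(-x)=2r(0)$. So if it rejects the origin, it rejects at least one of $x$ and $-x$. Writing $a=\hat g_\Delta(0)$, we get

$$\hat g_\Delta(e_{j+1})+\hat g_\Delta(-e_{j+1})\ge a.$$

Choose a sign $\hat\theta_j$ with $\hat g_\Delta(\hat\theta_je_{j+1})\ge a/2$. Let $H$ be the fraction of indices with $\hat\theta_j\ne\theta_j$. Then

$$A(\hat g)\ge\frac{a\delta}2+\frac{\delta}{2p}\sum_j\big(a+\gamma\,\hat g_\Delta(-\theta_je_{j+1})\big)\ge a\delta\Big(1+\frac{\gamma H}4\Big).$$

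If $\hat g$ is feasible, it follows that $1-a\ge\gamma H/5$. Hence $R(\hat g)\ge\delta(1-a)/4\ge\delta\gamma H/20$.

Flipping one coordinate of $\theta$ changes the sample law by a divergence of at most $N\delta\gamma^2/(2p)\le1/2$, and so by at most $1/2$ in total variation. For uniform $\theta$, Assouad's argument gives $\mathbb EH\ge1/4$. Therefore $\Pr(H\ge1/8)\ge1/7>2\zeta$. With positive probability, then, $H\ge1/8$, the output is feasible, and its risk is at most $\varepsilon$. This forces $\varepsilon\ge\delta\gamma/160$. ∎

## C Deferred Proof from Section 5

We prove Proposition 3. Use half of the labelled sample for Algorithm B. By (V1), the events in Proposition 2 form a family of VC dimension $O(d)$. For a large absolute constant $C_2$, put

$$u=\tau+16C_2s,\qquad \alpha=\sqrt{C_2s/u}\le1/4.$$

If $u>1$, then $s$ is at least an absolute constant and the risk bound is trivial. Otherwise $u\ge\tau+d/n$ and $n\alpha^2u=C_2ns$, so Lemma 2 applies with $M=1$. With probability at least $1-\zeta/3$, the hypothesis of Proposition 2 holds with $\xi=\alpha u$.

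This event does not depend on $\lambda$. On it, the cascades satisfy

$$R_\lambda(f_\lambda)\le R_\lambda(g^*)+19\alpha u\le R(g^*)+\lambda\delta+C(\sqrt{\tau s}+s)$$

for all costs at once. Run Algorithm A, with $\zeta/3$ in place of $\zeta$, on the remaining labelled inputs and the unlabelled samples. Proposition 1 gives (F) and (E). Each of the $n+1$ costs in the grid needs two empirical risk minimizations. ∎
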